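# Plasticity Diagnostics Can Rank a Continual Learning Run Backwards

Claude

*Autonomous unpublished manuscript*

## Abstract

A plasticity diagnostic should tell us which checkpoints of a continual learning run can still learn. Wang et al. (2026) used hand-built checkpoints to show that rank diagnostics can fail. They proposed optimization readiness instead, which ordered about 90–99% of checkpoint pairs correctly in their experiments. We ask how wrong these diagnostics can be on checkpoints that training actually produces. We start a wide two-layer ReLU network from their random initialization and run gradient descent alternately on one binary task and its negation. We solve this run asymptotically. The gain on a fixed validation task falls from nearly one to nearly zero, and the run ends at a stuck checkpoint of nearly full rank. Meanwhile, optimization readiness rises, and its pairwise ranking accuracy tends to zero. The tangent kernel rank, Hessian rank and active-neuron fraction never change. If two inputs are lengthened by a factor $\Lambda$, both representation ranks also rise over most of the run, and their accuracies are $O(\Lambda^{-2})$. A single run therefore makes all six diagnostics arbitrarily inaccurate at once.

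## 1 Introduction

Networks trained on long task sequences often become worse at learning (Dohare et al., 2024). This loss of plasticity is commonly monitored through the rank of the representation, the tangent kernel or the Hessian, or through the number of active neurons (Lyle et al., 2023; Sokar et al., 2023; Lewandowski et al., 2024).

Wang et al. (2026) test such diagnostics as predictors of future optimization gain. They construct checkpoints of nearly full rank from which gradient descent cannot move. They also introduce optimization readiness (OR), prove that it lower-bounds the one-step gain, and find empirically that it ranks the checkpoints of a run well at longer horizons.

Their counterexamples are written down by hand and, as they point out, do not describe a training trajectory. One could thus hope that continual learning avoids misleading checkpoints, or at least that OR keeps some ranking accuracy along the way. We ask: how low can the accuracy be on a real trajectory from random initialization?

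We show that it can tend to zero. Our contributions are as follows.

1. **A counterexample that training reaches.** In the model of Wang et al., two alternating tasks drive the random initialization to a permanently stuck checkpoint with representation rank $n-2$ on $n$ inputs (Theorem 3.3).
2. **Explicit curves along the run.** One scalar differential equation governs the gain, the five structural diagnostics and OR (Theorems 3.3, 3.4 and 4.1). The reliability factor of OR grows as inputs die, because a dying input stops contributing gradient noise.
3. **The lowest possible ranking accuracy.** OR orders almost every pair of checkpoints in the wrong direction. After rescaling two inputs, all six diagnostics have accuracy below any prescribed positive number (Theorem 4.2).

## 2 Preliminaries and Problem Setup

A task is a label vector $y\in\mathbb R^n$ on fixed inputs $\bar x_1,\dots,\bar x_n$, which are sampled uniformly. We write $f_\theta\in\mathbb R^n$ for the vector of predictions and $\mathcal L(\theta)=\frac1{2n}\|y-f_\theta\|^2$ for the loss. The following definitions are those of Wang et al. (2026).

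**Trainability target.** Let $\theta'$ be the result of $k$ steps of SGD from $\theta$, with i.i.d. mini-batches of size $m$. The $k$-step gain is $\mathcal G^{(k)}(\theta)=1-\mathbb E\mathcal L(\theta')/\mathcal L(\theta)$.

**Structural diagnostics.** Let a matrix have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Its effective rank, $\mathrm{EffRank}$, is the exponential of the entropy of $(\sigma_i/\sum_j\sigma_j)_i$. Its energy rank, $\mathrm{EnRank}$, is the least $l$ with $\sum_{i\le l}\sigma_i^2\ge0.99\sum_i\sigma_i^2$.

We apply both to the matrix $\Phi_\theta$ of hidden activations. We also apply the energy rank to the empirical neural tangent kernel (eNTK) and to the loss Hessian, computed with the ReLU gates held fixed. A neuron is active if its mean activation is at least $0.1$ times the layer average.

**Optimization readiness.** Let $g$ be the gradient of $\mathcal L$ and $\hat g$ a mini-batch gradient. Gradient strength, gradient reliability and readiness are
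$$S=\frac{\|g\|^2}{\mathcal L},\qquad R=\frac{\|g\|^2}{\mathbb E\|\hat g\|^2},\qquad \mathrm{OR}=SR.$$

**Ranking accuracy.** Among pairs of recorded checkpoints with different gains, the pairwise ranking accuracy of a diagnostic is the fraction that it orders strictly in the same way as the gain.

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the operator, Frobenius and largest-entry norms. The product $\circ$ and the positive part $[\cdot]_+$ act entrywise.

## 3 Theoretical Falsifications Along a Training Trajectory

**Shared construction.** Fix $\Lambda\ge1$, $\kappa>0$, and integers $\gamma\ge3$ and $m\ge1$. Let $n\to\infty$, and let the width satisfy $n^4\le M\le e^{\sqrt n}$. Set
$$A=\{1,\dots,n-2\},\qquad D=\{n-1,n\},\qquad \lambda=\frac M{2n}.$$
The inputs are $\bar x_i=e_i$ for $i\in A$ and $\bar x_i=\Lambda e_i$ for $i\in D$. The network is $x\mapsto v^\top\mathrm{ReLU}(Wx)$, with $\mathrm{ReLU}'(0)=0$. Initially $v=0$, and the entries of $W\in\mathbb R^{M\times n}$ are independent and uniform on $\pm\sqrt{2/n}$. For $\Lambda=1$, these are exactly the inputs, architecture and random initialization of Wang et al.

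The training tasks are
$$y,\,-y,\,y,\,-y,\dots,\qquad y=\mathbf 1_A-\mathbf 1_D.$$
Each receives $k=2\gamma n$ steps of full-batch gradient descent on both layers, with learning rate $\eta=n/M$. There are no resets and no regularization. For $c=0,1,\dots$, the checkpoint $\theta_c$ is saved after $(2c+1)k$ steps, at the end of a task $y$.

The validation task is to fit a constant:
$$y_{\rm val}=(1+n^{-2/3})\mathbf 1.$$
We measure the gain on it with batch size $m$, any learning rate $\eta'=o(\eta)$, and $k'=\lceil\kappa n/(\lambda\eta')\rceil$ steps. For $\kappa=\gamma$, the budget $k'\eta'$ asymptotically equals the budget $k\eta$ of one training task. All diagnostics are computed on the validation task.

**The limiting trajectory.** Define
$$\omega(s)=\frac{(1+s)\tanh(\gamma s^2/2)}{s^2},\qquad \rho(s)=2-\frac{2(1+s)}{1+e^{\gamma s^2}},$$
with $\omega(0)=\gamma/2$. Both functions are smooth and positive on $[0,\Lambda]$. Let
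$$s'(\tau)=-2\Lambda^2\omega(s(\tau)),\qquad s(0)=\Lambda,\tag{1}$$
until the time $\tau_*$ at which $s$ reaches zero, and let $s(\tau)=0$ afterwards. Since $1\le\coth x\le1+1/x$,
$$\frac{s^2}{2\Lambda}\le\frac1{\omega(s)}\le s+1\quad(0\le s\le\Lambda),\qquad\text{so}\qquad\frac1{12}\le\tau_*\le\frac34.\tag{2}$$
At checkpoint $\theta_c$ we abbreviate $s=s(c/\lambda^2)$.

All results below hold on one event of probability $1-O(n^{-1/2})$ over the initialization, for large $n$, uniformly in $M$ and $c$. Constants $C$ and $O(\cdot)$ may depend on $\Lambda,\kappa,\gamma,m$. The symbol $C_0$ denotes an absolute constant.

Let $B_{ij}=\mathbb I(W_{ji}>0)$ be the initial gate pattern. Subscripts $A$ and $D$ select rows. Two lemmas supply everything that the theorems need.

**Lemma 3.1 (trajectory).** *Let $0\le c<\lambda^2$ and $G=\Phi_{\theta_c}/\sqrt\lambda$.*

*(i) We have $G_A=\frac2{\sqrt M}B_A\,\mathrm{diag}(\beta)+E$, where $|\beta_j-1|\le4/n$, $\|E\|_F\le Cn^{-3/4}$ and $\|E\|_{\max}\le Cn^{-1/4}/\sqrt M$.*

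*(ii) We have $\|G_D-\frac{2s}{\sqrt M}B_D\|_{\max}\le Cn^{-1/4}/\sqrt M$. For each fixed $\tau\in(\tau_*,1)$, we have $G_D=0$ whenever $c\ge\tau\lambda^2$.*

*(iii) We have $\|v\|\le C/\sqrt\lambda$. If $c\ge n^2$, then $\|f_{\theta_c}-\mathbf 1+\rho(s)\mathbf 1_D\|\le Cn^{-1/4}$.*

The proof occupies Appendices B.1–B.4. It rests on a difference in speed. After each reversal, the output layer fits the majority label within a few steps, which pushes the two minority predictions the wrong way. Correcting them takes order $n$ steps and slightly lowers the hidden weights on those two inputs. The next reversal changes the signs of both the residual and the output weights, so the hidden weights are lowered again. These small changes accumulate according to (1).

**Lemma 3.2 (spectrum).** *For the same $G$, we have $\sigma_1=\sqrt n+O(n^{-1/2})$. Two other singular values equal $s+o(1)$, and the remaining $n-3$ equal $1+o(1)$. Moreover,*
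$$\sum_{i=4}^{n-2}|\sigma_i-1|\le C_0,\qquad\big|\|G\|_F^2-2n-4s^2\big|\le C_0,\qquad\big\|e^{-\kappa GG^\top}\mathbf 1_D-e^{-\kappa s^2}\mathbf 1_D\big\|=o(1).$$

The proof is in Appendix B.5.

**Loss of plasticity.** We first determine the quantity that the diagnostics should predict.

**Theorem 3.3.**

*(i) For $n^2\le c<\lambda^2$, the validation gain is*
$$\mathcal G^{(k')}(\theta_c)=1-e^{-2\kappa s^2}+o(1).$$

*(ii) Fix $\tau\in(\tau_*,1)$ and let $\tau\lambda^2\le c<\lambda^2$. Then $\Phi_{\theta_c}$ has rank $n-2$. Yet its validation gain is at most $Cn^{-1/3}$ for every horizon, learning rate and batch size.*

*(iii) If the output layer of a checkpoint in (ii) is set to zero, its gain on the labels $e_{n-1}-e_n$ is exactly zero for every horizon, learning rate and batch size.*

We give the proof in Appendix B.6. Part (iii) is the failure in the regression counterexample of Wang et al., now at hidden weights produced by training. The loss is also visible on the training stream. By Lemma 3.1(iii), the end-of-task error on each minority input starts below $2(1+\Lambda)e^{-\gamma\Lambda^2}+o(1)$ and ends at one.

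**Structural diagnostics.** We next follow the five baselines over the same checkpoints.

**Theorem 3.4.** *For $0\le c<\lambda^2$, the following hold.*

*(i) The eNTK energy rank, the Hessian energy rank and the active-neuron fraction all equal $1$.*

*(ii) There is a number $E_n=(1-o(1))n$, depending only on $n$, such that*
$$\mathrm{EffRank}(\Phi_{\theta_c})=E_n+2s(1-\log s)+o(1).$$

*(iii) We have $|\mathrm{EnRank}(\Phi_{\theta_c})-0.98n+0.04s^2|\le C_0$.*

The proof is in Appendix B.7. The two energy ranks in (i) equal one because the mean ReLU activation dominates these spectra from the start. For $\Lambda=1$, no structural diagnostic changes by more than a factor $1+O(1/n)$ while the gain collapses. For large $\Lambda$, both representation ranks improve as $s$ falls from $\Lambda$ to $1$. With $\kappa=3/\Lambda^2$, the gain over that same stretch falls from above $0.99$ to at most $6/\Lambda^2+o(1)$.

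## 4 Optimization Readiness

OR has access to the validation labels, and it does respond to the change in the network. Its response has the wrong sign.

**Theorem 4.1 (readiness rises as plasticity is lost).**

*(i) Fix $s_0>0$. For $c\ge n^2$ with $s\ge s_0$,*
$$S\sim\frac{\lambda n^{-1/3}}{\rho(s)^2},\qquad R\sim\frac{m\,n^{-1/3}}{4s^2\rho(s)^2},\qquad\mathrm{OR}\sim\frac{m\lambda n^{-2/3}}{4s^2\rho(s)^4}.$$
*The last two expressions are strictly decreasing in $s$ on $(0,\Lambda]$. The first is strictly decreasing for $s\ge1$.*

*(ii) At the stuck checkpoints of Theorem 3.3(ii), $R\to m/(m+1)$. Their OR exceeds the values in (i) by a factor of order $n^{1/3}$.*

The proof is in Appendix B.8. The small offset $n^{-2/3}$ supplies almost all of the mean gradient, while the two minority inputs supply almost all of the loss. The reliability factor counts their gradients as noise, so it improves as the network stops responding to them.

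**Theorem 4.2 (ranking accuracy).** *Record the checkpoints $\theta_c$ with $0\le c\le\tau_*\lambda^2$, and rank them against $\mathcal G^{(k')}$. The pairwise ranking accuracies satisfy the following bounds.*

| Diagnostic | Behavior as the gain falls | $\limsup_n$ of accuracy |
|---|---|---|
| Optimization readiness | rises | $0$ |
| Gradient reliability | rises | $0$ |
| Gradient strength | rises while $s>1$ | $\le18/\Lambda^2$ |
| Representation effective rank | rises while $s>1$ | $\le18/\Lambda^2$ |
| Representation energy rank | rises, up to an additive $C_0$ | $\le C_0/\Lambda^2$ |
| eNTK energy rank | constant | $0$ |
| Hessian energy rank | constant | $0$ |
| Active-neuron fraction | constant | $0$ |

We give the proof in Appendix B.9. The first five rows come from strict reversals. The last three come from ties, which would score $1/2$ if ties received half credit. The result for OR already holds at $\Lambda=1$. Some rescaling is needed for the effective rank: at $\Lambda=1$ it orders almost all pairs correctly, although it changes by only $2+o(1)$ in total.

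## 5 Related Work

**Limitations of diagnostics.** Lyle et al. (2023) and Lewandowski et al. (2024) give experiments in which proposed indicators correlate inconsistently with plasticity. Wang et al. (2026) is the closest work, and we take our model, diagnostics and evaluation criterion from it. Their theorems concern constructed checkpoints and label-agnostic ranks. Ours concern a whole trajectory and also cover OR, the Hessian and neuron activity. Their checkpoints have high eNTK energy rank, whereas ours keep the value they had while fully trainable. We know of no earlier proof that these diagnostics rank a training run backwards.

**Dynamics of plasticity loss.** Joudaki et al. (2026) prove that manifolds of frozen or cloned units are invariant under training, and connect them to rank compression. In our run every neuron stays active and the representation keeps nearly full rank. Zhao et al. (2026) prove loss of plasticity along an SGD trajectory for two ReLU units with weight decay, and note that activation frequency misses it. Our networks are wide and unregularized, and we determine the ordering given by each diagnostic. An analysis in the kernel regime (arXiv:2612.25645) finds no plasticity loss at infinite width. This is consistent with our example, in which the number of tasks before failure grows with the width.

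**Techniques.** We use classical averaging for periodically forced systems (Sanders et al., 2007), in a regime where each individual task is learned lazily (Chizat et al., 2019). Our energy inequality is the robustness inequality for least mean squares (Hassibi et al., 1996). The fact that closed ReLU gates stay closed on orthogonal inputs is also used by Boursier et al. (2022). The additional work here is to average with constants independent of the dimension, through a degenerating kernel, and accurately enough to follow every gate.

## 6 Discussion and Conclusion

Restricting attention to checkpoints produced by continual training does not give any of the six diagnostics a positive accuracy guarantee. In particular, the one-step bound for OR cannot be extended to a general guarantee on ranking at the budget of a full task, however small the validation learning rate is.

The example has limits. It uses orthogonal inputs, squared loss, full-batch training and one chosen validation task. It is asymptotic, and its validation horizon grows with $n$. It therefore does not contradict the experiments of Wang et al. It also does not make plasticity unobservable, since the norms of the two minority rows of $\Phi$ track $s$ directly. This suggests monitoring the network's response to individual high-loss examples alongside aggregate statistics. Whether the same reversal occurs with correlated inputs or randomly ordered tasks remains open.

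## References

- E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- S. Dohare et al. Loss of plasticity in deep continual learning. *Nature*, 2024.
- B. Hassibi, A. H. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.
- R. A. Horn, C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
- A. Joudaki et al. Barriers for learning in an evolving world: mathematical understanding of loss of plasticity. ICLR, 2026. arXiv:2510.00304.
- A. Lewandowski, H. Tanaka, D. Schuurmans, M. C. Machado. Directions of curvature as an explanation for loss of plasticity. Preprint, 2024.
- C. Lyle et al. Understanding plasticity in neural networks. ICML, 2023.
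- J. A. Sanders, F. Verhulst, J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.
- G. Sokar, R. Agarwal, P. S. Castro, U. Evci. The dormant neuron phenomenon in deep reinforcement learning. ICML, 2023.
- J. Wang, J. Srinivasa, C. Chen, S. D. Liu, A. Payani, S. Zhang. Predicting plasticity in deep continual learning: a theoretical perspective. arXiv:2605.09044, 2026.
- R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu, T. Che. Rare gate disagreements can limit plasticity: when gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.
- *A theory of the effect of overparameterization on the loss of plasticity in continual learning*. arXiv:2612.25645, 2026.

## Appendix A: Math Background

**Gronwall's inequality.** If $a_c\le a+\sum_{c'<c}w_{c'}a_{c'}$ and all terms are nonnegative, then $a_c\le a\exp(\sum_{c'<c}w_{c'})$.

**Singular values** (Horn and Johnson, 1991).

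- Mirsky's inequality states that $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.
- If $X'$ is $X$ with two rows deleted, then $\sigma_{i+2}(X)\le\sigma_i(X')\le\sigma_i(X)$.
- Scaling the columns by factors in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon<1$, scales each singular value by a factor in that interval.

**Matrix exponentials.** For positive semidefinite $P,P'$, Duhamel's formula gives $\|e^{-\kappa P}-e^{-\kappa P'}\|\le\kappa\|P-P'\|$. We also use
$$\|e^{-\kappa XX^\top}-e^{-\kappa YY^\top}\|\le\sqrt{2\kappa}\,\|X-Y\|.\tag{3}$$
To see this, let $\tilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Then $e^{-\kappa\tilde X^2}=\mathbb E\,e^{i\sqrt{2\kappa}\,\nu\tilde X}$ for a standard Gaussian $\nu$, and $\|e^{it\tilde X}-e^{it\tilde Y}\|\le|t|\,\|X-Y\|$.

Call a sequence *antiperiodic* if $p_{t+k}=-p_t$, and write $\|p\|_\alpha^2=\sum_{t<2k}\alpha\|p_t\|^2$.

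**Lemma A.1 (energy inequality).** *Suppose that $\alpha\|G_t\|^2\le1$ and*
$$d_{t+1}=d_t+\alpha G_t^\top(p_t-G_td_t)+q_t.$$
*Then*
$$\Big(\|d_T\|^2+\sum_{t<T}\alpha\|G_td_t\|^2\Big)^{1/2}\le\|d_0\|+\Big(\sum_{t<T}\alpha\|p_t\|^2\Big)^{1/2}+\sum_{t<T}\|q_t\|.$$
*If $G_t=G$ and $p,q$ are antiperiodic, there is a unique antiperiodic solution, and*
$$\max_t\|d_t\|+\|Gd\|_\alpha\le4\Big(\|p\|_\alpha+\sum_{t<2k}\|q_t\|\Big).$$

*Proof.* When $q_t=0$,
$$\|d_{t+1}\|^2\le\|d_t\|^2+2\alpha\langle G_td_t,p_t-G_td_t\rangle+\alpha\|p_t-G_td_t\|^2=\|d_t\|^2+\alpha\|p_t\|^2-\alpha\|G_td_t\|^2.$$
Sum over $t$. For general $q$, add for each $t$ the unforced solution started from $q_t$ at time $t+1$, and use the triangle inequality.

For the second claim, let $\tilde d$ be the solution started at zero. Antiperiodicity is equivalent to $(I+(I-\alpha G^\top G)^k)d_0=-\tilde d_k$. This has a unique solution, and $\|d_0\|\le\|\tilde d_k\|$. Apply the first claim to $\tilde d$ and then to $d$. ∎

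## Appendix B: Proof of Theoretical Results

### B.1 Rescaled dynamics and the initialization event

Set $N=n-2$, $\alpha=1/(2n)$ and $\delta=\lambda^{-2}\le4n^{-6}$, so that $k\alpha=\gamma$. At step $t$, put
$$G_t=\Phi_t/\sqrt\lambda,\qquad z_t=\sqrt\lambda\,v_t,\qquad \chi_t=(-1)^{\lfloor t/k\rfloor},\qquad r_t=\chi_ty-G_tz_t.$$
Gradient descent on the output layer becomes $z_{t+1}=z_t+\alpha G_t^\top r_t$. Let $\tilde B$ be $B$ with its $D$ rows multiplied by $\Lambda^2$, and define
$$Y_t=G_0+\delta\,\tilde B\circ\sum_{t'<t}\alpha\,r_{t'}z_{t'}^\top.\tag{4}$$
Since the inputs are orthogonal, each entry of $G_t$ equals that of $Y_t$ until the latter is first nonpositive. From then on it is zero.

The *type* of neuron $j$ is the pair $(n_j^A,n_j^D)$ counting the ones of column $j$ of $B$ in each block. Let $Q$ be the orthogonal projection onto vectors in $\mathbb R^M$ that depend only on type. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(\mathbf 1_A,\mathbf 1_D)$. We work on the event
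$$\max_j\Big|\frac{n_j^A}N-\frac12\Big|\le2n^{-1/4},\qquad\Big\|\frac4MBB^\top-I-\mathbf 1\mathbf 1^\top\Big\|_F\le n^{-3/4},\qquad\frac{\|(I-\Pi)BQ\|_F}{\sqrt M}\le n^{-3/4}.\tag{5}$$

By Hoeffding's inequality, the first condition fails with probability at most $2Me^{-8N/\sqrt n}$. Each entry in the second has mean zero and variance at most $4/M$.

For the third, condition on the types. The columns of $(I-\Pi)B$ are then independent and centered, with squared norm at most $n/4$. There are at most $3n$ types, so $\mathbb E\|(I-\Pi)BQ\|_F^2\le n^2$. Markov's inequality and $M\ge n^4$ show that (5) has probability $1-O(n^{-1/2})$.

### B.2 The response with frozen features

Let $\xi=\mathbf 1_M/\sqrt M$ and
$$\mathcal C=\{G:\ \alpha\|G\|^2\le1,\ \|G\xi-\mathbf 1\|\le10\Lambda\}.$$
For $G\in\mathcal C$, let $u_t(G)$ be the antiperiodic solution of
$$u_{t+1}=u_t+\alpha(\chi_ty-GG^\top u_t).$$
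It exists and is unique because $I+(I-\alpha GG^\top)^k$ is invertible. Define
$$z_t^*=G^\top u_t,\qquad r_t^*=\chi_ty-Gz_t^*,\qquad\Omega(G)=\sum_{t<2k}\alpha r_t^*u_t^\top,\qquad F(G)=\Omega(G)G=\sum_{t<2k}\alpha r_t^*z_t^{*\top}.$$

**Lemma B.1.** *For $G\in\mathcal C$,*
$$\max_t\|z_t^*\|+\max_t\|u_t\|+\|r^*\|_\alpha\le C.$$
*For $G,G'\in\mathcal C$ and $\Delta=G-G'$, the same three norms of the differences between the two responses are at most*
$$C\Big(\max_t\|\Delta z_t^*(G')\|+\|\Delta^\top r^*(G')\|_\alpha\Big),$$
*and hence at most $C\|\Delta\|$.*

*Proof.* Apply Lemma A.1 to $d_t=z_t^*-\chi_t\xi$, with $p_t=\chi_t(y-G\xi)$ and $q_t=(\chi_t-\chi_{t+1})\xi$. Since $r^*=p-Gd$, this bounds $z^*$ and $r^*$. Antiperiodicity gives $u_t=-\frac12\sum_{l=t}^{t+k-1}\alpha r_l^*$, so Cauchy–Schwarz bounds $u$.

For the differences, take $d_t=z_t^*(G)-z_t^*(G')$, $p_t=-\Delta z_t^*(G')$ and $q_t=\alpha\Delta^\top r_t^*(G')$. The difference of residuals is again $p-Gd$, and the same argument applies. ∎

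No lower bound on the singular values is used, so these estimates remain valid as the $D$ rows vanish.

### B.3 A symmetric reference trajectory

Call $H$ *symmetric* if $H_{ij}$ is $B_{ij}$ times a number depending only on the block of $i$ and the type of $j$. For $s\in[0,\Lambda]$ and $n^{-1/4}\le\varepsilon\le n^{-1/5}$, call a nonnegative symmetric $H$ *$(s,\varepsilon)$-regular* if, wherever $B_{ij}=1$,
$$\Big|\tfrac{\sqrt M}2H_{ij}-1\Big|\le\frac4n\quad(i\in A),\qquad\Big|\tfrac{\sqrt M}2H_{ij}-s\Big|\le\varepsilon\quad(i\in D).$$
By (5), such a matrix has $\|H\|\le\sqrt n+C$ and $\|H\xi-\mathbf 1\|\le5\Lambda$. Thus $\mathcal C$ contains $\Pi H$ and every matrix within Frobenius distance one of $H$.

**Lemma B.2.** *If $H$ is $(s,\varepsilon)$-regular, then $F(\Pi H)=\Omega(\Pi H)H$, and the rows of $\Omega(\Pi H)$ have $\ell_1$ norm at most $C$. The entries of $F(\Pi H)$ depend only on block and type, and*
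$$F(\Pi H)_{ij}=-\frac{4\omega(s)+O(\varepsilon)}{\sqrt M}\quad(i\in D),\qquad|F(\Pi H)_{ij}|\le\frac{2+16s\omega(s)+O(\varepsilon)}{N\sqrt M}\quad(i\in A).$$
*Also, $\|\Pi Hz_k^*(\Pi H)-\mathbf 1+\rho(s)\mathbf 1_D\|\le C\varepsilon$.*

*Proof.* Let $h_A,h_D\in\mathbb R^M$ be the mean rows of the two blocks. They depend only on type, and
$$\sqrt M(h_A)_j=1+O(\varepsilon),\qquad\sqrt M(h_D)_j=sn_j^D+O(\varepsilon).$$
By (5), the averages of $n_j^D$ and $(n_j^D)^2$ are $1+O(\varepsilon)$ and $\frac32+O(\varepsilon)$. Hence, up to $O(\varepsilon)$,
$$\|h_A\|^2=1,\qquad\langle h_A,h_D\rangle=s,\qquad\|h_D\|^2=\tfrac32s^2.$$

The response of $\Pi H$ has the form $u_t=(a_t/N)\mathbf 1_A+b_t\mathbf 1_D$ and $z_t^*=a_th_A+2b_th_D$. Lemma B.1 gives $|b_t|\le C$ and then $|a_t|\le C$. Write $\partial a_t=a_{t+1}-a_t$, and let $w_t$ be the common residual on $A$. Then
$$w_t=\chi_t-\|h_A\|^2a_t-2\langle h_A,h_D\rangle b_t,\qquad\partial a_t=\alpha Nw_t,$$
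$$\partial b_t=-\alpha\big(\chi_t+\langle h_A,h_D\rangle a_t+2\|h_D\|^2b_t\big).$$

*The fast variable.* We have $\partial b_t=O(1/n)$, so
$$w_{t+1}=(1-\alpha N\|h_A\|^2)w_t+\partial\chi_t+O(1/n).$$
The multiplier lies in $[0.4,0.6]$. It follows that $w_k=-2+O(1/n)$, that $w_0=-w_k$, and that $|w_t|\le2(0.6)^t+O(1/n)$ for $0\le t<k$. Over a period, $\sum|w_t|\le C$ and $\sum(\partial a_t)^2\le4$.

*The slow variable.* Substituting $a_t=\chi_t-2sb_t-w_t+O(\varepsilon)$ gives
$$\partial b_t=\alpha\big(-(1+s)\chi_t-s^2b_t+sw_t+O(\varepsilon)\big).$$
Solve this from $0$ to $k$ and use $b_0=-b_k$:
$$b_k=-\frac{1+s}{1+e^{-\gamma s^2}}\int_0^\gamma e^{-s^2x}\,dx+O(\varepsilon)=-\omega(s)+O(\varepsilon).$$
At time $k$, the prediction on $A$ is $\chi_k-w_k=1+O(1/n)$. On $D$ it is $s+s^2b_k+O(\varepsilon)=1-\rho(s)+O(\varepsilon)$. This proves the last claim.

*The drift.* Since $\alpha r_t^*=\partial u_t$, the matrix $\Omega(\Pi H)$ is constant on each of its four blocks. Summation by parts over a period gives the four values:
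$$\Omega_{DD}=\sum b_t\,\partial b_t=-\tfrac12\sum(\partial b_t)^2=O(1/n),\qquad|\Omega_{AA}|=\frac{\sum(\partial a_t)^2}{2N^2}\le\frac2{N^2},$$
$$N\Omega_{DA}=\sum a_t\,\partial b_t=\sum\chi_t\,\partial b_t+O(\varepsilon)=4b_k+O(\varepsilon)=-4\omega(s)+O(\varepsilon),$$
$$N\Omega_{AD}=\sum b_t\,\partial a_t=-N\Omega_{DA}-\sum\partial a_t\,\partial b_t=4\omega(s)+O(\varepsilon).$$
In particular $\Omega\Pi=\Omega$, and the rows of $\Omega$ have bounded $\ell_1$ norm. Each $D$ row of $F(\Pi H)$ is $N\Omega_{DA}h_A+2\Omega_{DD}h_D$, and each $A$ row is $N\Omega_{AA}h_A+2\Omega_{AD}h_D$. The stated bounds follow. ∎

Let $c_1=\lceil1/\delta\rceil$, and define recursively
$$\hat H_c=G_0+\delta\,\tilde B\circ\sum_{c'<c}F(\Pi H_{c'}),\qquad H_c=[\hat H_c]_+.$$
Put $\hat s(\tau)=\Lambda-2\Lambda^2\int_0^\tau\omega(s(x))\,dx$, so that $s=[\hat s]_+$.

**Lemma B.3.** *For $c\le c_1$, the matrix $H_c$ is $(s(c\delta),Cn^{-1/4})$-regular. If $i\in D$ and $B_{ij}=1$, then $\frac{\sqrt M}2(\hat H_c)_{ij}=\hat s(c\delta)+O(n^{-1/4})$.*

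*Proof.* We use induction on $c$. Symmetry is preserved by Lemma B.2. Let $\varepsilon_c$ be $n^{-1/4}$ plus the largest error in the second claim. Lemma B.2 and a Riemann sum estimate give
$$\varepsilon_c\le n^{-1/4}+C\delta+C\delta\sum_{c'<c}\varepsilon_{c'}.$$
By Gronwall's inequality, $\varepsilon_c\le Cn^{-1/4}$, which is below $n^{-1/5}$ for large $n$.

By (1), $\int s\,\omega(s)\,d\tau=\frac14$. The relative change of a nonzero $A$ entry is therefore at most
$$\frac\delta N\sum_{c'<c}\big(1+8s(c'\delta)\,\omega(s(c'\delta))+o(1)\big)\le\frac{3+o(1)}N\le\frac4n.\qquad∎$$

### B.4 Proof of Lemma 3.1

Use the norm $\|X\|_\star=\|X\|_F+\sqrt{M/n}\,\|X\|_{\max}$. Let $c(t)=\lfloor t/(2k)\rfloor$ be the cycle containing step $t$, and let $G^c=G_{2kc}$. We show that $G_t$ stays close to $H_{c(t)}$.

**Step 1: comparing drifts.** Suppose that $\varepsilon=\|G-H_c\|_\star\le n^{-2/3}$. Write $H=H_c$, and let $z^\circ,r^\circ,\Omega^\circ$ denote the response of $\Pi H$.

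Since $r_t^\circ$ lies in the range of $\Pi$, we have $(G-\Pi H)^\top r_t^\circ=(G-H)^\top r_t^\circ$. The vector $z_t^\circ$ depends only on type. On either block, $Hz_t^\circ$ is therefore $B$ applied to a vector in the range of $Q$ with norm at most $C/\sqrt M$. By (5),
$$\|(I-\Pi)Hz_t^\circ\|\le Cn^{-3/4}.$$
Lemma B.1 with $G'=\Pi H$, followed by Cauchy–Schwarz, gives
$$\|r^*(G)-r^\circ\|_\alpha+\|\Omega(G)-\Omega^\circ\|_F+\|F(G)-F(\Pi H)\|_F\le C(\varepsilon+n^{-3/4}).\tag{6}$$
For individual entries, write
$$F(G)-F(\Pi H)=(\Omega(G)-\Omega^\circ)G+\Omega^\circ(G-H).$$
Columns of $G$ have norm at most $C\sqrt{n/M}$, and rows of $\Omega^\circ$ have bounded $\ell_1$ norm. Hence
$$\|F(G)-F(\Pi H)\|_\star\le C(\varepsilon+n^{-3/4}).\tag{7}$$

**Step 2: controlling the output layer.** In cycle $c$, let $z_t^*,r_t^*$ be the response of $G^c$. Set $\zeta_t=z_t-z_t^*$, $\Delta_t=G_t-G^c$, and
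$$Z_t=\max_{t'\le t}\Big(\|\zeta_{t'}\|^2+\sum_{l<t'}\alpha\|G_l\zeta_l\|^2\Big)^{1/2}.$$
Let $T$ be the first time at which $\|G_t-H_{c(t)}\|_\star>n^{-2/3}$, or $Z_t>n^{1/10}$, or $t=2kc_1$. Summing over the steps $t<T$ of cycle $c$, define
$$V_c=\delta\sum\alpha\|r_t\|\|z_t\|,\qquad P_c^2=\sum\alpha\|G_t\zeta_t\|^2.$$
By (4), $G_t$ moves by at most $\Lambda^2V_c$ in Frobenius norm during the cycle.

Before time $T$, we have $\|z_t\|\le Cn^{1/10}$ and $\|r_t\|\le Cn^{6/10}$. Thus $V_c=o(1)$ and $G_T\in\mathcal C$, so all these quantities are defined through time $T$. Also, $\sum_cP_c^2\le Z_{T-1}^2\le n^{1/5}$.

Subtracting the frozen recursion from the true one gives
$$r_t-r_t^*=-\Delta_tz_t^*-G_t\zeta_t,\qquad\zeta_{t+1}=\zeta_t+\alpha G_t^\top(-\Delta_tz_t^*-G_t\zeta_t)+\alpha\Delta_t^\top r_t^*+J_t.\tag{8}$$
Here $J_t=0$ except at the last step of a cycle. There it equals $z_0^*(G^c)-z_0^*(G^{c+1})$, which has norm at most $CV_c$ by Lemma B.1.

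Let $Z^c$ be the value of $Z$ at the end of cycle $c$, or at $T$ if that is earlier. Lemma A.1 and Cauchy–Schwarz give, respectively,
$$Z^c\le C+C\sum_{c'<c}V_{c'},\qquad V_c\le C\delta(1+Z^c)(1+P_c).$$
In the first bound we absorbed $V_c=o(1)$ into the constant. Since $\sum_c\delta(1+P_c)\le2+C\sqrt\delta\,n^{1/10}\le3$, Gronwall's inequality yields $Z_T\le C$. Consequently, up to time $T$,
$$\|z_t\|\le C,\qquad\sum_cP_c^2\le C,\qquad V_c\le C\delta.\tag{9}$$

**Step 3: averaging.** For a cycle completed by time $T$, let $\Gamma_c=\sum\alpha r_tz_t^\top$. The antiperiodic sequence $r^*$ sums to zero over the cycle, so
$$\Gamma_c-F(G^c)=\sum\alpha(r_t-r_t^*)z_t^\top+\sum\alpha r_t^*(\zeta_t-\zeta_{2kc})^\top.$$
By (8) and (9), on this cycle $\|r-r^*\|_\alpha\le P_c+C\delta$ and $\|\zeta_t-\zeta_{2kc}\|\le C\sqrt n(P_c+\delta)$. Therefore
$$\|\Gamma_c-F(G^c)\|_F\le C\sqrt n(P_c+\delta).$$

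Let $\hat Y_c=G_0+\delta\tilde B\circ\sum_{c'<c}F(G^{c'})$. With absolute values and maxima taken entrywise, define
$$U=\Lambda^2\delta\sum_{c\text{ complete}}|\Gamma_c-F(G^c)|+\Lambda^2\delta\max_c\sum_{t<T,\ c(t)=c}\alpha|r_tz_t^\top|.$$
Then $|Y_t-\hat Y_{c(t)}|\le U$ entrywise for all $t\le T$. By (9),
$$\|U\|_F\le C\sqrt{n\delta}+C\Big(\sum_cV_c^2\Big)^{1/2}\le C\sqrt{n\delta},\qquad\text{so}\qquad\|U\|_\star\le C\sqrt{M\delta}\le\frac Cn.$$

**Step 4: accounting for closed gates.** For every cycle that starts before $T$, (7) gives
$$\|F(G^c)-F(\Pi H_c)\|_{\max}\le Cn^{-1/6}/\sqrt M.$$
Together with Lemmas B.2 and B.3, this has two consequences. The $A$ entries of $Y_t$ with $B_{ij}=1$ stay above $1/\sqrt M$, so no gate in $A$ closes. The $D$ entries of $\hat Y_c$ are nonincreasing in $c$.

If a gate $(i,j)$ in $D$ closes at time $t'$, then $(\hat Y_{c(t')})_{ij}\le U_{ij}$. By monotonicity this remains true in later cycles. For open and closed gates alike, we conclude that $|G_t-[\hat Y_{c(t)}]_+|\le U$. Using (7) again,
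$$\|G_t-H_{c(t)}\|_\star\le\frac Cn+C\delta\sum_{c<c(t)}\big(\|G^c-H_c\|_\star+n^{-3/4}\big).$$
Gronwall's inequality gives
$$\|G_t-H_{c(t)}\|_\star\le Cn^{-3/4}\qquad(t\le T).\tag{10}$$
Neither of the first two stopping conditions can hold at $T$, so $T=2kc_1$.

Lemma B.3 and (10) prove (i) and the estimate in (ii). For $c\delta\ge\tau>\tau_*$, the number $\hat s(c\delta)$ is negative and bounded away from zero. Since $\|Y_t-\hat H_{c(t)}\|_{\max}=o(M^{-1/2})$, all gates in $D$ have then closed. This completes (ii).

**Step 5: predictions at checkpoints.** The bound on $v$ is in (9). By (8) and (9), $\zeta_{t+1}=(I-\alpha G_t^\top G_t)\zeta_t+O(\delta)$ and $\|G_{t+1}-G_t\|\le C\delta$. Hence
$$\|G_{t+1}\zeta_{t+1}\|\le\|G_t\zeta_t\|+C\sqrt n\,\delta.$$
If $c(t)\ge n^2$, then (9) shows that some step $t'$ in the preceding $n^2$ cycles has $\|G_{t'}\zeta_{t'}\|\le C/n$. Since $t-t'\le Cn^3$, we obtain $\|G_t\zeta_t\|\le C/n$.

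By (6) and (10), $\|r_t^*-r_t^\circ\|\le\alpha^{-1/2}Cn^{-3/4}\le Cn^{-1/4}$. The first identity in (8) now gives $\|r_t-r_t^\circ\|\le Cn^{-1/4}$. Take $t=(2c+1)k$ and apply the last claim of Lemma B.2 to obtain (iii). ∎

### B.5 Proof of Lemma 3.2

Let $d=\mathbf 1_A+s\mathbf 1_D$ and $\bar G=\frac2{\sqrt M}\mathrm{diag}(d)B$. Lemma 3.1 gives $\|G-\bar G\|_F=o(1)$. By (5), $\bar G\bar G^\top$ is within $o(1)$ of
$$K=\mathrm{diag}(d)^2+dd^\top.$$
The matrix $K$ has eigenvalue $1$ on zero-sum vectors supported on $A$, and eigenvalue $s^2$ on $e_{n-1}-e_n$. In the orthonormal basis $\mathbf 1_A/\sqrt N,\ \mathbf 1_D/\sqrt2$, its remaining block is
$$\begin{pmatrix}N+1&s\sqrt{2N}\\s\sqrt{2N}&3s^2\end{pmatrix}.$$
This block has eigenvalues $n+O(1)$ and $s^2+O(1/n)$. The second has a unit eigenvector within $O(n^{-1/2})$ of $\mathbf 1_D/\sqrt2$. Mirsky's inequality gives the claims about the $n-1$ bounded singular values. The two exponential bounds in Appendix A give the claim about $e^{-\kappa GG^\top}\mathbf 1_D$.

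For the finer estimates, start with $\frac2{\sqrt M}B_A$. By (5), Mirsky's inequality and Cauchy–Schwarz, it has $\sigma_1^2=N+1+o(1)$, $\sum_{i\ge2}|\sigma_i-1|=o(1)$ and squared Frobenius norm $2N+o(1)$. Applying the column scaling and the perturbation in Lemma 3.1(i) gives
$$\sigma_1(G_A)=\sqrt n+O(n^{-1/2}),\qquad\sum_{i\ge2}|\sigma_i(G_A)-1|\le5,\qquad\big|\|G_A\|_F^2-2n\big|\le21.$$
Finally, $\|G_D\|_F^2=4s^2+o(1)$ and $0\le\sigma_1(G)^2-\sigma_1(G_A)^2\le\|G_D\|_F^2$. Interlacing gives $\sum_{i=4}^{n-2}|\sigma_i(G)-1|\le10$. ∎

### B.6 Proof of Theorem 3.3

Fix a checkpoint with $n^2\le c<\lambda^2$ and scaled features $G$. By Lemma 3.1, its validation residual is
$$r=n^{-2/3}\mathbf 1_A+\rho(s)\mathbf 1_D+r',\qquad\|r'\|\le Cn^{-1/4}.\tag{11}$$
In particular, $\|r-\rho(s)\mathbf 1_D\|=o(1)$.

**Part (i).** Put $\alpha'=\eta'\lambda/n$. Then $n\alpha'\to0$ and $k'\alpha'\to\kappa$.

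*The features barely move during validation.* A mini-batch step has the form $z\leftarrow z+\alpha'\hat G^\top(\hat y-\hat Gz)$. Here $\hat G$ and $\hat y$ contain the sampled rows and labels, multiplied by $\sqrt{n/m}$. While the features are within Frobenius distance one of $G$, their rows are bounded, and $\alpha'\|\hat G\|^2\le Cn\alpha'\le1$.

Lemma A.1 then gives $\|z\|\le C\sqrt n$ for every sequence of batches. Each step moves the features by at most $C\alpha'\delta n^2$. Their total movement is thus at most $C\delta n^2=o(1)$, and the distance condition persists.

Compare this run with one that freezes the features and uses the same batches. The batch matrices differ by at most $C\delta n^{5/2}$, and the batch residuals have norm at most $Cn$. Apply Lemma A.1 to the difference, as in the proof of Lemma B.1. The output layers differ by at most $C\delta n^{7/2}$, so the full residuals differ by at most $C\delta n^4=o(1)$.

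*The sampling noise is negligible.* Let $\tilde r_t$ be the residual of the frozen run. Its mean is $\bar r_t=(I-\alpha'GG^\top)^tr$. The noise added to $z$ at step $l$ is a martingale difference with second moment at most $C\alpha'^2n\,\mathbb E\|\tilde r_l\|^2$. All singular values of $G$ except one are bounded, so
$$\sum_{l<k'}\|G(I-\alpha'G^\top G)^l\|^2\le\frac1{\alpha'}+Ck'\le\frac C{\alpha'}.$$
It follows that
$$\mathbb E\|\tilde r_t-\bar r_t\|^2\le Cn\alpha'\max_{l<t}\mathbb E\|\tilde r_l\|^2.$$
Since $\|\bar r_t\|\le C$ and $n\alpha'\to0$, induction shows that this is $o(1)$ for all $t\le k'$.

Finally, $(1-\alpha'x)^{k'}-e^{-\kappa x}\to0$ uniformly on $0\le x\le1/\alpha'$. Lemma 3.2 gives $\bar r_{k'}=e^{-\kappa s^2}\rho(s)\mathbf 1_D+o(1)$. Since $\rho$ is bounded away from zero, (i) follows.

**Part (ii).** The $D$ rows vanish by Lemma 3.1, and Lemma 3.2 gives rank $n-2$. No later update can reopen these gates, so the residual on $D$ never changes. By (11), the gain is at most $\|r_A\|^2/\|r\|^2\le Cn^{-1/3}$.

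**Part (iii).** With $v=0$, each input in $A$ has zero residual. Each input in $D$ has no open gate. Every per-example gradient therefore vanishes, while the loss is $1/n$. ∎

### B.7 Proof of Theorem 3.4

**Part (i).** The inputs are orthogonal and $\|v\|^2\le C/\lambda$. The eNTK is therefore $\lambda GG^\top$ plus a diagonal matrix of norm $O(1/\lambda)$. By Lemma 3.2, it has one eigenvalue $(1+o(1))\lambda n$, and all others are $O(\lambda)$. The first carries a fraction $1-O(1/n)$ of the squared mass, so the energy rank is one.

The matrix $n\nabla^2\mathcal L$ has two terms. The Gauss–Newton term has the same nonzero eigenvalues as the eNTK. The other term is $-\sum_ir_i\nabla^2(f_\theta)_i$, whose squared Frobenius norm is at most $2\Lambda^2M\|r\|^2\le CMn$. Thus $n\nabla^2\mathcal L$ is within Frobenius distance $o(M)$ of a rank-one matrix of norm $(1+o(1))M/2$. Its energy rank is also one.

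By (5) and Lemma 3.1, every column sum of $G$ is $(1+o(1))n/\sqrt M$. Hence every neuron is active.

**Part (ii).** Let $b$ be the sum of $\sigma_i-1$ over the $n-3$ singular values near one. By Lemma 3.2, the sum of their absolute deviations is $O(1)$, and the sum of their squared deviations is $o(1)$. Therefore
$$\Sigma_1:=\sum_i\sigma_i=\sqrt n+n-3+2s+b+o(1),$$
$$\Sigma_2:=\sum_i\sigma_i\log\sigma_i=\sqrt n\log\sqrt n+2s\log s+b+o(1).$$
The effective rank is $\Sigma_1e^{-\Sigma_2/\Sigma_1}$. Let $E_n$ be the value of this expression at $(\sqrt n+n-3,\ \sqrt n\log\sqrt n)$. Within bounded distance of that point, its partial derivatives are $1+o(1)$ and $-1+o(1)$. The term $b$ cancels, and the formula follows.

**Part (iii).** By Lemma 3.2, for $l\le n/2$ the $l$ smallest squared singular values sum to within $C_0$ of $l$. The number $n-\mathrm{EnRank}$ is the largest $l$ for which this sum is at most $0.01\|G\|_F^2$. That threshold is within $C_0$ of $0.02n+0.04s^2$. ∎

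### B.8 Proof of Theorem 4.1

By (11), $\mathcal L\sim\rho(s)^2/n$ and $\|r_A\|^2\sim n^{-1/3}$. By (5) and Lemma 3.1, $\|G^\top\mathbf 1_A\|\sim n$. Consequently,
$$\|G^\top r\|=(1+o(1))n^{1/3}+O(1)+O(n^{1/4})\sim n^{1/3}.$$
The hidden layer contributes only $O(1/(\lambda n^2))$ to $\|g\|^2$, so $\|g\|^2\sim\lambda n^{-4/3}$. This gives the formula for $S$.

Rows of $G$ have squared norm $2+o(1)$ on $A$ and $2s^2+o(1)$ on $D$. Independence within a batch gives
$$\mathbb E\|\hat g\|^2=\Big(1-\frac1m\Big)\|g\|^2+\frac1{mn}\sum_ir_i^2\big(\lambda\|G_{i\cdot}\|^2+O(1/\lambda)\big).$$
For $s\ge s_0$, the two terms in $D$ dominate, and this is asymptotic to $4\lambda s^2\rho(s)^2/(mn)$. At a stuck checkpoint those terms vanish, and it is asymptotic to $(1+1/m)\lambda n^{-4/3}$. This proves all the asymptotic formulas.

For monotonicity, differentiation gives $\rho'(s)\ge-2/(1+e^{\gamma s^2})$. Since $e^{\gamma s^2}\ge1+3s^2>3s$,
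$$\rho+2s\rho'\ge2-\frac{2+6s}{1+e^{\gamma s^2}}>0.$$
Thus $s\rho^2$ is strictly increasing. So is $s\rho$, because its derivative is the average of $\rho$ and $\rho+2s\rho'$. Finally,
$$\frac d{ds}\log(2-\rho)\le\frac1{1+s}-\gamma s<0\qquad(s\ge1),$$
so $\rho$ is strictly increasing for $s\ge1$. ∎

### B.9 Proof of Theorem 4.2

Choose two recorded checkpoints independently and uniformly. The first $n^2$ checkpoints form a vanishing fraction and may be ignored. The two values of $s$ converge in distribution to independent draws $s_1,s_2$ with density
$$\frac1{2\Lambda^2\tau_*\,\omega(s)}\le\frac{6(s+1)}{\Lambda^2},\qquad0<s<\Lambda,$$
where the inequality uses (2).

Outside an event of arbitrarily small probability, $s_1$, $s_2$ and $|s_1-s_2|$ are bounded away from zero. For such pairs and large $n$, Theorem 3.3 assigns strictly larger gain to the larger value of $s$. In particular, the fraction of pairs with different gains tends to one. Theorem 4.1 shows that OR and $R$ order these pairs strictly in the opposite way. Their accuracies therefore tend to zero.

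Gradient strength and effective rank also reverse such a pair whenever $s_1,s_2\ge1$. For effective rank, this holds because $s(1-\log s)$ has derivative $-\log s$. The density bound gives $\Pr(s_1<1)\le9/\Lambda^2$, so both limiting accuracies are at most $18/\Lambda^2$.

By Theorem 3.4(iii), representation energy rank reverses the pair whenever $|s_1^2-s_2^2|$ exceeds a fixed absolute constant. On $[1,\Lambda^2]$, the density of $s_1^2$ is at most $6/\Lambda^2$. The remaining pairs thus have probability at most $C_0/\Lambda^2$.

The other three diagnostics are constant by Theorem 3.4(i), so they order no pair strictly. ∎
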